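# Stable morphisms of open games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which open games can be built from utility-maximising players. We work with mixed strategies, expected utility and finite sets of histories and moves, and we identify an open game with its equilibrium relation. To each tame (closed, bounded and semialgebraic) open game we attach a finite spectrum over the sphere, and we call the maps between these spectra stable morphisms. An open game is denoted by a string diagram of decisions and lenses if and only if it is tame and receives a stable morphism from the monoidal unit. More generally, if $G$ is tame and has an equilibrium in some context of full support, then a tame $H$ can be built around one copy of $G$ if and only if there is a stable morphism $G\to H$. Every finite spectrum over the sphere occurs. It follows that a tame open game can be built from utility maximisers exactly when tensoring with it never destroys a tame game's guarantee that equilibria exist. The same invariant characterises mixed Nash implementation by finite mechanisms with unrestricted transfers, for three or more quasilinear players on a compact convex semialgebraic domain.

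## I. Introduction

Compositional game theory [9] assembles a game from open games, which are pieces with an interface to an unspecified environment. The definition of an open game places no restriction on which behaviour counts as an equilibrium in which environment. The open games of classical economic models are far more special: they are string diagrams whose boxes are lenses and utility-maximising decisions. Which open games are denoted by such a diagram? If another kind of agent is admitted as a box, what more can be denoted?

Hedges [11] introduced morphisms of open games so that particular games could be singled out abstractly, and showed that morphisms out of the monoidal unit, called *states*, form a solution concept. A state solves a game for one continuation. Letting the solution vary with the continuation is closer to economic practice but, as he observes, conflicts with the tensor product. We answer both questions above using a notion of morphism whose states vary with the context and still compose.

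Our setting is the finite, expected-utility part of Bayesian open games [3]. We remember only which behaviours are equilibria in which contexts. If this relation is closed, bounded and semialgebraic we call the game *tame*, and its graph determines a finite spectrum with a map to the sphere. A *stable morphism* is a map of these spectra over the sphere. (The adjective refers to stable homotopy, rather than to strategic stability.)

The main result, theorem 2, says that stable morphisms describe definability exactly. The games denoted by diagrams are the tame games with a stable state. Among tame games having an equilibrium in some context of full support, the preorder "can be built around one copy of" is the preorder of finite spectra over the sphere. One consequence can be stated without topology. Call a game *solvable* if every closed diagram containing one copy of it has an equilibrium. A tame game can be built from utility maximisers if and only if tensoring with it preserves solvability of tame games (theorem 3).

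In economics, definability is called implementation. Maskin's theorem [16] uses infinite message spaces and integer games, and Jackson [12] asked what can be done with better-behaved mechanisms. Chen, Kunimoto, Sun and Xiong [6] showed that, given lotteries, transfers and finitely many states, Maskin monotonicity suffices for a finite mechanism. Theorem 4 treats compact convex semialgebraic sets of states, with at least three quasilinear players and unrestricted transfers. There a compact semialgebraic correspondence has a finite mechanism exactly when it is monotonic and has a stable state.

The closest earlier work is by Levy. He and, independently, Vigeral and Viossat showed that every nonempty compact semialgebraic subset of a cube is a projection of a set of Nash equilibria [14, 20]. With parameters, Levy represented closed semialgebraic correspondences with nonempty convex values [14], and the fixed points of semialgebraic families of maps [15]. These are sufficient conditions. A necessary condition, degree one, goes back to Kohlberg and Mertens [13], and we show that it is not sufficient once there are four parameters. Essential maps were used to refine equilibria by Mertens [17] and, in a stable form, by Govindan and Wilson [10]. The passage from fixed points to stable maps is Dold's [8], and one direction of theorem 1 is a version of his transfer. The new ingredients are the converse relative to a given correspondence, and games that measure their own context exactly without disturbing their behaviour.

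## II. Semialgebraic maps and binary games

We use the following standard facts [2].

- Sets that are first-order definable from semialgebraic sets are semialgebraic.
- An open semialgebraic subset of $\mathbb R^d$ is a finite union of sets defined by finitely many strict polynomial inequalities.
- A continuous semialgebraic function on a compact semialgebraic subset of $\mathbb R^d$ extends to one on $\mathbb R^d$.
- A compact semialgebraic set has a semialgebraic triangulation compatible with any finite family of semialgebraic subsets.
- A continuous semialgebraic map to $\mathbb R$ is a trivial fibration over each open interval cut out by some finite set of points (Hardt triviality).

For a nonempty compact convex set $K$, let $\mathrm{pr}_K$ be the nearest-point map. For $u\in K$,
$$\mathrm{pr}_K(u+h)=u\iff \langle h,u'-u\rangle\le 0\ \text{ for all }u'\in K.\tag{1}$$
We write $\mathrm{clip}=\mathrm{pr}_{[0,1]}$, and $\Delta X$ for the simplex of distributions on $X$. A *cube* is a product of nondegenerate compact intervals, which we rescale to $[0,1]$ whenever convenient.

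A *binary player* chooses a bit. Its *gain* is its expected payoff from $1$ minus that from $0$. It is best responding when a positive gain implies that it plays $1$ surely, and a negative gain implies that it plays $0$ surely. The rest of this section is a form of known constructions [4, 7, 14, 15], with proofs included because we need their exact shape.

**Definition 1.** A **system** consists of finitely many **inputs** and **registers**, all ranging over $[0,1]$, and an equation $v=\mathrm{clip}(Q_v)$ for each register $v$. Here $Q_v$ is either a single input or a polynomial of degree at most $2$ in the registers. The system **computes** $f$ if, for each input $x$ in the domain of $f$, it has a solution, and designated registers hold $f(x)$ in every solution.

**Proposition 1.** *Every continuous semialgebraic map $f$ from a compact semialgebraic subset of a cube to a cube is computed by a system.*

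*Proof.* We may assume that $f:\mathbb R^d\to[0,1]$. Chains of registers compute monomials, and hence $\mathrm{clip}(Q)$ for any polynomial $Q$. The open sets $\{t<f(x)\}$ and $\{t>f(x)\}$ are the positivity sets of functions $h_+$ and $h_-$ of the form $\mathrm{clip}(\sum_i\prod_j\mathrm{clip}(Q_{ij}(x,t)))$. Add the equation $t=\mathrm{clip}(t+h_+-h_-)$. If $t<f(x)$ it forces $t=1$, and if $t>f(x)$ it forces $t=0$, both of which are impossible. It holds when $t=f(x)$. ∎

Feeding outputs back as inputs, we can therefore impose any continuous semialgebraic fixed point equation within a system.

**Proposition 2.** *Let the inputs of a system be the probabilities with which some given binary players choose $1$. For each register $v$ add binary players $v^1,v^2,j_v,j'_v$, with respective payoffs*
$$v^1(1-2j_v),\qquad v^2(1-2j'_v),\qquad j_v(v^1-\tilde Q_v),\qquad j'_v(v^2-v^1).$$
*Here $\tilde Q_v$ replaces an input by the corresponding bit, a linear monomial $u$ by $u^1$, and a quadratic monomial $uw$ by $u^1w^2$. If the added players are best responding, then the probabilities of $v^1$ and $v^2$ agree and solve the system. Every solution arises in this way.*

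*Proof.* Suppose a player chooses $1$ with probability $t$ and has payoff $v(1-2j)$, where the judge $j$ has gain $t-Q$. If $t>Q$ then $j=1$ surely, so $t=0$. If $t<Q$ then likewise $t=1$. Hence $t=\mathrm{clip}(Q)$. Conversely, $t=\mathrm{clip}(Q)$ is supported by letting $j$ play $1$ with probability $1$ if $Q<0$, with probability $0$ if $Q>1$, and with probability $\frac12$ otherwise.

Apply this first to $v^2$. By independence $\tilde Q_v$ then has mean $Q_v$, and we apply it to $v^1$. ∎

**Proposition 3.** *Let $\kappa$ be a continuous semialgebraic function of the registers, with values in a polytope. One can add registers, without constraining the old ones, whose bits determine a random vertex with mean $\kappa$.*

*Proof.* Triangulate the polytope using its $J$ vertices, and compute the barycentric coordinates $\omega_1,\dots,\omega_J$ of $\kappa$. For $j<J$ impose
$$e_j=\mathrm{clip}\Big(e_j+\omega_j-e_j\prod_{i<j}(1-e_i)\Big).$$
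Inductively $\prod_{i<j}(1-e_i)=1-\sum_{i<j}\omega_i\ge\omega_j$, so this equation is solvable and is equivalent to $e_j\prod_{i<j}(1-e_i)=\omega_j$. Select the first $j$ whose bit $e_j^1$ is $1$, or $J$ if there is none. ∎

We call this a **draw** with mean $\kappa$. Different draws use different players, so they are independent.

## III. Open games with mixed strategies

Our disets are pairs $(X,\mathbb R^l)$ with $X$ finite and nonempty. Their tensor product is componentwise, with unit $I=(1,\mathbb R^0)$. Fix $\Phi=(X,\mathbb R^l)$ and $\Psi=(Y,\mathbb R^n)$.

A deterministic affine lens $\Phi\to\Psi$ sends a history $x$ forwards to a move $v(x)$, and sends a utility vector $r$ backwards to $M(x)r+d(x)$. When such a lens is chosen at random, expected utilities depend only on
$$P(x,y)=\Pr[v(x)=y],\qquad A(x,y)=\mathbb E[1_{v(x)=y}M(x)],\qquad b(x)=\mathbb E[d(x)].$$

**Definition 2.** A **lens** $\lambda:\Phi\to\Psi$ is a triple $(P,A,b)$ consisting of a stochastic matrix $P$, vectors $b(x)\in\mathbb R^l$, and $l\times n$ matrices $A(x,y)$ that vanish when $P(x,y)=0$. The composite $\lambda'\circ\lambda$ has components
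$$\sum_yP(x,y)P'(y,z),\qquad \sum_yA(x,y)A'(y,z),\qquad b(x)+\sum_yA(x,y)b'(y).$$
The tensor product $\lambda\otimes\lambda'$ has components $PP'$, $AP'\oplus PA'$ and $(b,b')$.

Let $\Lambda_N$ be the polytope of lenses with $|A(x,y)_{ij}|\le NP(x,y)$ and $|b(x)_i|\le N$. Its vertices are deterministic. So every lens is the mean of a random deterministic lens, and the formulas above describe independent choices.

**Definition 3.** A **context** is a pair $c=(p,w)$, where $p\in\Delta X$ is the **prior** and $w(x,y)=p(x)k(x,y)$ for some **continuation** $k:X\times Y\to\mathbb R^n$. The set $\mathbb C(\Phi,\Psi)$ of contexts is topologised by the coordinates $(p,w)$. An **open game** $G:\Phi\to\Psi$ is a set of pairs $(c,\lambda)$, read as "$\lambda$ is an equilibrium behaviour in the context $c$".

An open game presented by strategies and best responses, as in [3, 11], yields the relation $\{(c,G(\sigma)):(\sigma,\sigma)\in\mathbf B(c)\}$. A globular morphism yields an inclusion of relations. Best responses away from equilibrium play no part in this paper.

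**Definition 4.** The **sequential composite** $H\odot G$ consists of the pairs $((p,w),\lambda'\circ\lambda)$ such that $((p,w_1),\lambda)\in G$ and $((p_2,w_2),\lambda')\in H$, where
$$w_1(x,y)=p(x)b'(y)+\sum_zA'(y,z)w(x,z),$$
$$p_2(y)=\sum_xp(x)P(x,y),\qquad w_2(y,z)=\sum_xP(x,y)w(x,z).$$
The **tensor product** $G\otimes H$ consists of the pairs $((p,w),\lambda\otimes\lambda')$ such that $\lambda$ is an equilibrium of $G$ in the context
$$p_1(x)=\sum_{x'}p(x,x'),\qquad w_1(x,y)=\sum_{x',y'}P'(x',y')\,w(x,x',y,y')_G,$$
and symmetrically for $\lambda'$. The subscript $G$ selects the utilities returned to $G$.

**Definition 5.** The **decision** $D_{X,Y}:(X,\mathbb R^0)\to(Y,\mathbb R)$ consists of the pairs $((p,w),P)$ such that each $P(x,-)$ is supported on the maximisers of $w(x,-)$. A lens is regarded as the open game for which it is the only equilibrium in every context. A **diagram** is an expression formed with $\odot$ and $\otimes$.

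An open game is **definable from** $G_1,\dots,G_r$ if it equals a diagram whose boxes are decisions, lenses and one copy of each $G_i$. The list may contain repetitions. If $r=0$, the game is **definable**.

**Proposition 4.** *An equilibrium of a diagram in the context $(p,w)$ is the composite of a choice of one lens for each box, each an equilibrium of its box in the following local context $(p',w')$. Draw the outer history from $p$, run the other boxes independently, and answer the outer move using $k$. Then $p'$ is the law of the input to the box. The vector $w'(x,y)$ is the expectation of the utility returned to the box when its output is set to $y$, multiplied by the indicator that its input is $x$.*

*Proof.* Induct on the diagram. The utility reaching a box is affine in the utility reaching any subdiagram that contains it. The latter may therefore be replaced by its conditional mean, given the input and output of the subdiagram. These means are the formulas of definition 4. ∎

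**Definition 6.** An open game is **tame** if it is a closed semialgebraic subset of $\mathbb C(\Phi,\Psi)\times\Lambda_N$ for some $N$. It is **inhabited** if it has an equilibrium in some context whose prior has full support.

**Proposition 5.** *An open game definable from tame open games is tame.*

*Proof.* Decisions and lenses are tame. Composites and tensor products of bounded families of lenses are bounded, and the local contexts are polynomial. So $\odot$ and $\otimes$ preserve semialgebraicity. They preserve closedness because each $\Lambda_N$ is compact. ∎

## IV. Stable morphisms

A *finite spectrum* is a formal desuspension $\Sigma^{-m}A$ of a finite pointed complex. The maps $\Sigma^{-m}A\to\Sigma^{-m'}A'$ form the abelian group $\operatorname{colim}_M[\Sigma^{M-m}A,\Sigma^{M-m'}A']$. This category has cofibre sequences, a smash product with unit $\mathbb S=S^0$, and duals [1]. A finite spectrum *over the sphere* is one equipped with a map $\varepsilon:T\to\mathbb S$. Two of these are smashed by smashing their maps.

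**Definition 7.** A **ball** is a nonempty compact convex semialgebraic set $B$, with boundary taken in its affine hull. A **correspondence** over $B$ is a compact semialgebraic set $\Gamma\subseteq B\times V$, where $V$ is a Euclidean space. Write $\pi:\Gamma\to B$ for the projection and $\partial\Gamma=\pi^{-1}(\partial B)$. For $m=\dim B$, put
$$\mathbb T(\Gamma)=\Sigma^{-m}(\Gamma/\partial\Gamma),$$
and let $\varepsilon_\Gamma:\mathbb T(\Gamma)\to\Sigma^{-m}(B/\partial B)=\mathbb S$ be induced by $\pi$.

A **stable morphism** $\Gamma\to\Gamma'$ is a map $\alpha:\mathbb T(\Gamma)\to\mathbb T(\Gamma')$ with $\varepsilon_{\Gamma'}\alpha=\varepsilon_\Gamma$. A **stable state** of $\Gamma$ is a stable morphism from the one-point correspondence over a point, that is, a right inverse of $\varepsilon_\Gamma$.

Collapsing the empty set adds a base point. Thus $\Gamma/\partial\Gamma$ is always the one-point compactification of the part of $\Gamma$ over the interior of $B$. Orientations affect only the sign of $\varepsilon$. Since $\alpha$ can be negated, signs do not affect whether a stable morphism exists. We also have $\mathbb T(\Gamma_1\times\Gamma_2)=\mathbb T(\Gamma_1)\wedge\mathbb T(\Gamma_2)$.

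Put the origin in the interior of $B$. For $\tau<1$, let $\Gamma_\tau$ be the restriction of $\Gamma$ to $\tau B$. Let $\Gamma_+$ be the pullback of $\Gamma$ along the radial retraction $2B\to B$.

**Proposition 6.** *For all $\tau<1$ sufficiently close to $1$, the spectra of $\Gamma_+$, $\Gamma$ and $\Gamma_\tau$ are isomorphic over the sphere.*

*Proof.* There are collapse maps $\Gamma_+/\partial\to\Gamma/\partial\to\Gamma_\tau/\partial$ covering maps of degree one. Let $\|\cdot\|$ be the gauge of $B$. The subcomplexes collapsed are the one-point compactifications of $\{1\le\|\pi\|<2\}$ and $\{\tau\le\|\pi\|<1\}$. Each of these sets is the product of a compact set and a half-open interval, the first by construction and the second by Hardt triviality. So both subcomplexes are contractible. ∎

The next definition describes using $\Gamma$ inside a feedback loop in order to produce a value of $\Gamma'$.

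**Definition 8.** Let $\Gamma\subseteq B\times V$ be a correspondence, $B'$ a ball and $U\subseteq B'\times V'$. A **reduction** from $\Gamma$ to $U$ consists of a cube $Z$ and continuous maps
$$f:B'\times\Gamma\times Z\to B\times Z,\qquad g:B'\times\Gamma\times Z\to V'$$
such that $(x',g(x',\gamma,z))\in U$ whenever $f(x',\gamma,z)=(\pi\gamma,z)$. It is **exact** if every point of $U$ arises in this way.

**Theorem 1.** *For correspondences $\Gamma\neq\emptyset$ and $\Gamma'$, the following are equivalent:*

1. *There is a stable morphism $\Gamma\to\Gamma'$.*
2. *There is an exact semialgebraic reduction from $\Gamma$ to $\Gamma'$.*
3. *There is a reduction from $\Gamma$ to every open neighbourhood of $\Gamma'$ in $B'\times V'$.*

*Proof.* See appendix. ∎

To apply this to open games, let $\iota:\mathbb R\to(-1,1)$ be the inverse of $s\mapsto s/(1-s^2)$. Applying $\iota$ to each coordinate of $w$ embeds $\mathbb C(\Phi,\Psi)$ in the ball
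$$B(\Phi,\Psi)=\Delta X\times[-1,1]^{X\times Y\times n}.$$
The interior of this ball consists exactly of the contexts with a prior of full support.

**Definition 9.** For a tame open game $G$, let $\Gamma(G)$ be its closure in $B(\Phi,\Psi)\times\Lambda_N$. The spectrum $\mathbb T(G)$, the map $\varepsilon_G$, and stable morphisms and states of $G$ are those of $\Gamma(G)$.

Since $G$ is closed, $\Gamma(G)$ agrees with $G$ over every context. An inclusion of tame games, and hence a globular morphism between them, induces a stable morphism. The monoidal unit $\mathrm{id}_I$ has spectrum $\mathbb S$, so stable states are the stable morphisms out of the unit.

## V. Definability

**Theorem 2.** *Let $G_1,\dots,G_r$ be inhabited tame open games, with $r\ge0$. For an open game $H$, the following are equivalent:*

1. *$H$ is definable from $G_1,\dots,G_r$.*
2. *$H$ is tame and contains an open game definable from $G_1,\dots,G_r$.*
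3. *$H$ is tame and there is a map $\mathbb T(G_1)\wedge\dots\wedge\mathbb T(G_r)\to\mathbb T(H)$ over the sphere.*

*The diagram in (1) can be chosen so that its decisions are binary and observe nothing, and so that the $G_i$ occur as a subdiagram $G_1\otimes\dots\otimes G_r$. In particular, an open game is definable if and only if it is tame and has a stable state.*

*Proof.* See appendix. ∎

No coarser invariant could do the same job, even for a single agent who observes nothing.

**Proposition 7.** *Every finite spectrum over the sphere is isomorphic to $\mathbb T(G)$ for an inhabited tame open game $G:I\to(Y,\mathbb R)$.*

*Proof.* See appendix. ∎

**Corollary 1.** *Preorder the inhabited tame open games by $G\le H$ when $H$ is definable from $G$. Then $\mathbb T$ is an equivalence from this preorder to that of finite spectra over the sphere, ordered by the existence of a map over the sphere.*

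Theorem 2 also replaces an unbounded search through diagrams by a finite computation.

**Corollary 2.** *For inhabited tame open games given by formulas with real algebraic coefficients, it is decidable whether $H$ is definable from $G_1,\dots,G_r$.*

*Proof.* Triangulations and simplicial approximations of semialgebraic data can be computed. After suspending into the stable range, we have simplicial maps $A\to S^M\leftarrow A'$, and must decide whether the first lies in the image of the homomorphism $[A,A']\to[A,S^M]$.

When $\dim A\le2d-2$ and the target is $(d-1)$-connected, with $d\geq 2$, such a group and the class in it of any simplicial map are computable [5]. Subdivide $A$ until the simplicial maps generate $[A,A']$. Then test membership in the subgroup generated by their images. ∎

## VI. Stable states and solvability

By theorem 2, the tame games with a stable state are closed under $\odot$ and $\otimes$. In two common situations, ordinary homology detects them.

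**Corollary 3.** *Let $H$ be tame, with $m$-dimensional space of contexts.*

1. *If its set of equilibria has the integral cohomology of a point in every context of full support, then $H$ is definable.*
2. *If $H$ is definable, then some class in $H_m(\Gamma(H),\partial\Gamma(H);\mathbb Z)$ projects with degree one. The converse holds when $m\le3$.*

*Proof.* In (1), the Vietoris–Begle theorem [18] makes $\varepsilon_H$ a cohomology isomorphism, and hence an isomorphism of finite spectra. In (2), a stable state gives such a class by the Hurewicz map. Conversely, a homology class of dimension at most $3$ is represented by a closed oriented manifold [19]. Such a manifold is stably parallelisable, so by the Pontryagin–Thom construction the class comes from stable homotopy. ∎

Section VIII shows that the bound $3$ is sharp. We now return to the conflict between existence of equilibria and the tensor product.

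**Definition 10.** An open game $H$ is **solvable** if every open game $I\to I$ that is definable from $H$ has an equilibrium.

Every context can be supplied by lenses, so a solvable game has an equilibrium in every context. Solvability asks that this remain true when the environment contains rational players who react to $H$.

**Proposition 8.** *For tame $G$ and $H$, the game $G\otimes H$ is solvable if and only if $\varepsilon_G\wedge\varepsilon_H\ne0$.*

*Proof.* If either game is not inhabited, its spectrum is zero and $G\otimes H$ has no equilibrium in any context of full support. Otherwise apply theorem 2 to the empty game $I\to I$, whose spectrum is zero. ∎

**Theorem 3.** *Let $G$ and $G'$ be tame, with $G$ inhabited. Then $G'$ is definable from $G$ if and only if, for every tame $H$,*
$$G\otimes H\text{ is solvable}\implies G'\otimes H\text{ is solvable}.$$
*In particular, a tame game $G'$ is definable if and only if $G'\otimes H$ is solvable for every solvable tame $H$.*

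*Proof.* If $G'$ is definable from $G$ then $\varepsilon_G$ factors through $\varepsilon_{G'}$, and the implication follows from proposition 8.

For the converse, form the cofibre sequence
$$\mathbb T(G')\xrightarrow{\varepsilon_{G'}}\mathbb S\xrightarrow{j}C.$$
By proposition 7 the dual map $j^\vee:C^\vee\to\mathbb S$ is $\varepsilon_H$ for some tame $H$. For any $\varepsilon:T\to\mathbb S$, the map $\varepsilon\wedge j^\vee:T\wedge C^\vee\to\mathbb S$ is adjoint to $j\varepsilon$. It therefore vanishes exactly when $\varepsilon$ factors through $\varepsilon_{G'}$.

So $G'\otimes H$ is not solvable. By hypothesis neither is $G\otimes H$. Hence $\varepsilon_G$ factors through $\varepsilon_{G'}$, and theorem 2 applies. For the last statement take $G=\mathrm{id}_I$. ∎

Thus a tame agent whose behaviour cannot be reproduced by utility maximisers always has a solvable partner with which it can fail to reach an equilibrium.

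## VII. Finite mechanisms

A mechanism is a diagram of restricted shape: a fixed number of simultaneous decisions, each paid its own utility plus a transfer. No auxiliary players are available.

Fix a finite set $Y$ of alternatives, a number $n$ of players, and a ball $\Theta\subseteq(\mathbb R^Y)^n$ of valuation profiles. In the state $\theta$, player $i$ values a lottery $q\in\Delta Y$ with transfers $t\in\mathbb R^n$ at $\theta_i(q)+t_i$.

**Definition 11.** A **mechanism** consists of nonempty message spaces $M_1,\dots,M_n$ and a map $o:\prod_iM_i\to\Delta Y\times\mathbb R^n$. It is **finite** if the $M_i$ are finite, and **compact** if they are compact metric spaces and $o$ is continuous. It **implements** the set
$$F=\{(\theta,\mathbb E_\sigma[o]):\theta\in\Theta,\ \sigma\text{ is a mixed Nash equilibrium at }\theta\}.$$
A set $F\subseteq\Theta\times\Delta Y\times\mathbb R^n$ is **monotonic** if $(\theta',q,t)\in F$ implies $(\theta,q,t)\in F$ for every $\theta\in\Theta$ satisfying
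$$\theta_i(y)-\theta_i(q)\le\theta'_i(y)-\theta'_i(q)\quad\text{for all }i\text{ and }y.\tag{2}$$

This is Maskin monotonicity for lotteries with transfers. Note that $F$ prescribes transfers in expectation, and that we impose no budget balance.

**Theorem 4.** *Let $n\ge3$ and $F\subseteq\Theta\times\Delta Y\times\mathbb R^n$. The following are equivalent:*

1. *$F$ is implemented by a finite mechanism.*
2. *$F$ is semialgebraic and is implemented by a compact mechanism.*
3. *$F$ is compact, semialgebraic and monotonic, and has a stable state as a correspondence over $\Theta$.*

*Proof.* See appendix. ∎

In this setting, then, a single-valued rule has a finite mechanism exactly when it is continuous, semialgebraic and monotonic. For multi-valued rules there is a further obstruction, which compact infinite message spaces do not remove.

## VIII. Example: Roots and lines

Consider an agent with three actions. Combine two independent differences of its payoffs into a complex number $z$, and identify the closed unit disc with a disc of completely mixed strategies. For $d\geq1$, let $R_d:I\to(3,\mathbb R)$ accept the strategies $q$ with
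$$q^d=\frac{z}{1+|z|}.$$
Then $\mathbb T(R_d)=\mathbb S$ and $\varepsilon$ has degree $d$. By theorem 2, $R_e$ is definable from $R_d$ exactly when $e$ divides $d$. In particular, neither $R_2$ nor $R_3$ is definable.

Their union is definable. The two inclusions give maps $\mathbb S\to\mathbb T(R_2\cup R_3)$ of degrees $3$ and $2$, whose difference is a stable state. This happens although the union has no continuous selection: for $z\neq0$ its two parts are disjoint, so a selection would be a continuous square or cube root.

The same rules separate the conditions in theorem 4. Let player 1's valuation, normalised to sum to zero, range over $|z|\le1$. Fix the other valuations and prescribe zero transfers. For a completely mixed $q$, condition (2) forces $\theta=\theta'$, so all these rules are monotonic. No compact mechanism implements $R_2$ or $R_3$, but a finite one implements their union.

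Finally consider an agent with four actions, whose payoff vector $w$ we regard as a pair of complex numbers. Embed the sphere $\mathbf{CP}^1$ of complex lines semialgebraically in its simplex of mixed strategies. Let $L:I\to(4,\mathbb R)$ accept the lines that contain $w$. Its choice is unique and continuous except at $w=0$.

The graph of $L$ is the tautological line bundle, whose one-point compactification is $\mathbf{CP}^2$. The map $\varepsilon_L$ comes from the collapse $\mathbf{CP}^2\to S^4$, which has degree one. All its smash powers are therefore nonzero. By theorem 2, every diagram of decisions, lenses and any number of copies of $L$ has an equilibrium in every context.

Nevertheless $L$ is not definable. Let $x$ generate $H^2(\mathbf{CP}^2;\mathbb Z/2)$. A stable state $\alpha$ would satisfy $\alpha^*(x^2)\ne0$, whereas
$$\alpha^*(x^2)=\alpha^*\mathrm{Sq}^2x=\mathrm{Sq}^2\alpha^*x=0.$$
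The partner supplied by theorem 3 is an agent realising the Hopf map $\eta:\Sigma\mathbb S\to\mathbb S$. It is solvable, and its tensor product with $L$ is not.

## References

[1] J. F. Adams. *Stable Homotopy and Generalised Homology*. University of Chicago Press, 1974.

[2] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] J. Bolt, J. Hedges and P. Zahn. Bayesian open games. arXiv:1910.03656.

[4] V. Bubelis. On equilibria in finite games. *International Journal of Game Theory* 8, 1979.

[5] M. Čadek, M. Krčál, J. Matoušek, F. Sergeraert, L. Vokřínek and U. Wagner. Computing all maps into a sphere. *Journal of the ACM* 61, 2014.

[6] Y.-C. Chen, T. Kunimoto, Y. Sun and S. Xiong. Maskin meets Abreu and Matsushima. *Theoretical Economics* 17, 2022.

[7] C. Daskalakis, P. Goldberg and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39, 2009.

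[8] A. Dold. The fixed point index of fibre-preserving maps. *Inventiones Mathematicae* 25, 1974; The fixed point transfer of fibre-preserving maps. *Mathematische Zeitschrift* 148, 1976.

[9] N. Ghani, J. Hedges, V. Winschel and P. Zahn. Compositional game theory. *Proceedings of LICS*, 2018.

[10] S. Govindan and R. Wilson. Metastable equilibria. *Mathematics of Operations Research* 33, 2008.

[11] J. Hedges. Morphisms of open games. *Electronic Notes in Theoretical Computer Science* 341, 2018. arXiv:1711.07059.

[12] M. Jackson. Implementation in undominated strategies: a look at bounded mechanisms. *Review of Economic Studies* 59, 1992.

[13] E. Kohlberg and J.-F. Mertens. On the strategic stability of equilibria. *Econometrica* 54, 1986.

[14] Y. J. Levy. Projections and functions of Nash equilibria. *International Journal of Game Theory* 45, 2016.

[15] Y. J. Levy. Slicing the Nash equilibrium manifold. *Journal of Fixed Point Theory and Applications* 25:85, 2023.

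[16] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66, 1999.

[17] J.-F. Mertens. Stable equilibria: a reformulation, part I. *Mathematics of Operations Research* 14, 1989.

[18] E. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

[19] R. Thom. Quelques propriétés globales des variétés différentiables. *Commentarii Mathematici Helvetici* 28, 1954.

[20] G. Vigeral and Y. Viossat. Semi-algebraic sets and equilibria of binary games. *Operations Research Letters* 44, 2016.

## Appendix

### Proof (theorem 1)

Let $m=\dim B$ and $m'=\dim B'$. Throughout, $u$ abbreviates $(\pi\gamma,z)\in B\times Z$. The implication (2) ⇒ (3) is immediate.

**(3) ⇒ (1).** Triangulate the product of $B'$ and a large cube in $V'$, compatibly with $\Gamma'$ and with the part over $\partial B'$. After a barycentric subdivision, the open star $U$ of $\Gamma'$ deformation retracts onto $\Gamma'$, with each point moving inside its closed simplex. Let $\rho:U\to\Gamma'$ be the retraction. Points over $\partial B'$ stay over $\partial B'$ during the deformation.

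Take a reduction $(f,g)$ to $U$, with $\dim Z=d$, and put the origin in the interior of $B\times Z$. By compactness we may replace $f$ by $sf$, for $s<1$ close to $1$, and still have a reduction to $U$. Put $h=u-f$. Choose $\delta>0$ smaller than the distance from $s(B\times Z)$ to $\partial(B\times Z)$, and so small that $|h|\le\delta$ implies $(x',g)\in U$.

Let $S^{m+d}$ be the closed $\delta$-ball with its boundary collapsed. Send $(x',\gamma,z)$ to $\rho(x',g)\wedge h$ when $|h|\le\delta$, and to the base point otherwise. This map is continuous. It gives the base point when $x'\in\partial B'$, because of the property of $\rho$, and when $u\in\partial(B\times Z)$, because then $|h|>\delta$. So it defines
$$\phi:S^{m'}\wedge(\Gamma/\partial\Gamma)\wedge S^d\to(\Gamma'/\partial\Gamma')\wedge S^{m+d}.$$

Compose $\phi$ with the projection to $S^{m'}\wedge S^{m+d}$. The deformation retraction makes this composite homotopic to $x'\wedge h$. Shrinking $f$ linearly to zero makes it homotopic to $x'\wedge u$, which is the suspended projection of $\Gamma$ followed by a collapse of degree one. Desuspending $\phi$ gives a stable morphism, up to sign.

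**(1) ⇒ (2).** By proposition 6 there is a stable morphism $\Gamma\to\Gamma'_+$. Take $M\geq1$ large, and put
$$\Omega=\Gamma\times[-1,1]^{M-m}.$$
Let $\partial\Omega$ be the part over the boundary of $B\times[-1,1]^{M-m}$. The stable morphism is represented by a pointed map
$$\phi:\Omega/\partial\Omega\to(\Gamma'_+/\partial\Gamma'_+)\wedge S^{M-m'}.$$
Its projection $\psi:\Omega/\partial\Omega\to S^M$ is homotopic to the map $\psi_0$ induced by $\pi\times\mathrm{id}$.

Such quotients are compact semialgebraic sets: a nonempty closed subset $C$ is collapsed by $a\mapsto\mathrm{dist}(a,C)\cdot(1,a)$. By triangulation and simplicial approximation we may take $\phi$ to be semialgebraic.

Identify $S^M$ semialgebraically with the unit sphere in $\mathbb R^{M+1}$, with base point $*$. Fix a point $e\in S^{M-m'}$ other than the base point, and put $\omega(x')=x'\wedge e$ for $x'\in B'$. Since $B'$ lies in the interior of $2B'$, we have $\omega(x')\ne *$.

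Let $Z=[-1,1]^{M-m}\times[0,2]$ and $K=B\times Z$, so that $\dim K=M+1$. On $B'\times\Gamma\times Z=B'\times\Omega\times[0,2]$ define
$$h(x',a,t)=t\,\psi(a)-\omega(x')\in\mathbb R^{M+1}.$$
Its zero set $W$ is given by $t=1$ and $\psi(a)=\omega(x')$. On $W$ we have $\phi(a)=(x',v)\wedge e$ with $(x',v)\in\Gamma'$. Put $g=v$ on $W$, and extend $g$ continuously and semialgebraically. It remains to turn $h=0$ into a fixed point equation.

Let $C$ be the closed set on which $u\in\partial K$. There $t\psi(a)$ has norm $0$, has norm $2$, or is a nonnegative multiple of $*$. So $h\neq0$ on $C$. The same reason shows that $h$ stays nonzero on $C$ while we shrink $x'$ to $0$ and then deform $\psi$ to $\psi_0$ through pointed maps.

The result has the form $h_0(u)$, where $h_0:K\to\mathbb R^{M+1}$ has a single zero and is a local homeomorphism near it. Hence $h_0|_{\partial K}$ has degree $\pm1$. Composing $h$ with a reflection if necessary, we may assume that the degree is $1$. By Hopf's degree theorem, $h|_C$ is then homotopic through nonvanishing maps to $u-u_0$, where $u_0$ is an interior point of $K$.

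Choose $0<\delta<\mathrm{dist}(C,W)$. Apply Borsuk's homotopy extension theorem on $\{\mathrm{dist}(-,W)\ge\delta\}$, with target $\mathbb R^{M+1}\setminus\{0\}$, keeping $h$ fixed where the distance equals $\delta$. This gives a continuous $h'$ that has zero set $W$, agrees with $h$ within distance $\delta$ of $W$, and equals $u-u_0$ on $C$.

To restore semialgebraicity, put
$$\chi=\mathrm{clip}(2\,\mathrm{dist}(-,W)/\delta-1),\qquad h''=h+\chi\,Q,$$
where $Q$ is a polynomial approximation to $h'-h$. (If $W$ is empty, distances to it are infinite and $\chi=1$.) Then $h''-h'=\chi\cdot(Q-(h'-h))$, and $|h'|$ is bounded away from zero on the support of $\chi$. For a close enough approximation, $h''$ therefore has zero set $W$ and satisfies $\langle h'',u-u_0\rangle>0$ on $C$.

Define $f=\mathrm{pr}_K(u-h'')$. By (1), the equation $f=u$ has no solution in $C$, and outside $C$ it is equivalent to $h''=0$. So $(f,g)$ is a semialgebraic reduction to $\Gamma'$.

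Finally we make it exact, which is needed only if $\Gamma'\ne\emptyset$. Enlarge $Z$ by a variable $s\in[0,1]$ and a variable $v$ in a cube containing the image of $\Gamma'$ in $V'$. Fix $u_1\in\pi(\Gamma)\times Z$, and replace $f$ and $g$ by
$$\Big((1-s)f+su_1,\ \ \mathrm{clip}\big(2s-1-\mathrm{dist}((x',v),\Gamma')\big),\ \ v\Big)\qquad\text{and}\qquad(1-s)g+sv.$$
The equation for $s$ holds exactly when $s=0$, or when $s=1$ and $(x',v)\in\Gamma'$. The first case gives the old solutions. The second gives every point of $\Gamma'$ and nothing else. ∎

### Proof (theorem 2)

Proposition 5 gives (1) ⇒ (2). Let $B_i$ and $B'$ be the balls of contexts of $G_i$ and $H$. Choose $\tau<1$ so that proposition 6 applies to all these games and every $\Gamma(G_i)_\tau$ is nonempty.

**(2) ⇒ (3).** Take a diagram contained in $H$. Let $Z$ be a cube containing the polytope of strategies of its decisions, and evaluate points of $Z$ by projecting them to that polytope.

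A context $x'\in\tau B'$, points $\gamma_i\in\Gamma(G_i)$ and a point $z\in Z$ assign a lens to every box. They therefore determine all the local contexts, continuously. Let the $B_i$-component of $f$ be the local context of $G_i$. For a decision with strategy $P$ and local context $(p,w)$, let the corresponding components of $f$ be $\mathrm{pr}_{\Delta Y}(P(x,-)+w(x,-))$. Let $g$ be the composite lens.

Suppose $f=(\pi\gamma,z)$. By (1), each decision is best responding. Each $\gamma_i$ lies over its local context, and so belongs to $G_i$. Thus $(x',g)\in H$. We have a reduction from $\prod_i\Gamma(G_i)$ to $\Gamma(H)_\tau$, and theorem 1 and proposition 6 give (3).

**(3) ⇒ (1).** Choose $N\geq1$ bounding all the games. Theorem 1 gives an exact semialgebraic reduction from $\prod_i\Gamma(G_i)_\tau$, over $B=\prod_i\tau B_i$, to $\Gamma(H)$. Extend $f$ and $g$ to the ambient Euclidean space, and compose them with the projections onto $B\times Z$ and $\Lambda_N$ respectively. Then $(c,\mu)\in H$ if and only if there are $\vec c\in B$, $\vec\lambda$ and $z\in Z$ with
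$$(c_i,\lambda_i)\in G_i\text{ for all }i,\qquad f(c,\vec c,\vec\lambda,z)=(\vec c,z),\qquad g(c,\vec c,\vec\lambda,z)=\mu.\tag{3}$$

We construct a diagram with four layers: binary decisions in parallel with the identity, a lens, the game $G_1\otimes\dots\otimes G_r\otimes\mathrm{id}$, and another lens. The identity wire in the third layer carries the outer history, all the bits and all chance moves forwards, and carries utilities backwards.

The two lenses can thus choose the input to each $G_i$, the answer to its output, and the outer move. They can pay each decision any affine function of the utilities they receive, with coefficients depending on the outer history, the bits and chance. We describe these lenses by saying how a run proceeds.

*Experiments.* The outer context $c=(p,w)$ and the lenses $\lambda_i=(P_i,A_i,b_i)$ are determined by the following quantities $r_\alpha$. Each is the expected result of an experiment, whose unspecified details are fixed arbitrarily.

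- $p(x)$: the result is $1$ if the outer history is $x$, and $0$ otherwise.
- $w(x,y)_j$: make the outer move $y$. The result is the $j$th utility returned if the outer history is $x$, and $0$ otherwise.
- $P_i(x,y)$: give $G_i$ the input $x$. The result is $1$ if it outputs $y$, and $0$ otherwise.
- $b_i(x)_j$: give $G_i$ the input $x$ and answer with $0$. The result is the $j$th utility that it sends back.
- $A_i(x,y)_{jl}+b_i(x)_j$: do the same, but answer the output $y$ with the $l$th unit vector.

For each $\alpha$ take a register $s_\alpha$, rescaled to $[-1,1]$. Define its error to be
$$E_\alpha=(1-s_\alpha^2)\,r_\alpha-s_\alpha$$
for the coordinates of $w$, and $E_\alpha=r_\alpha-2Ns_\alpha$ for the other quantities. In both cases $E_\alpha\le0$ at $s_\alpha=1$, and $E_\alpha\ge0$ at $s_\alpha=-1$. If all errors vanish, then the point $(c,\vec\lambda)$ is a fixed linear function $\ell(s)$ of these registers, where $c$ is written in the coordinates of $B'$.

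*The system.* For each $\alpha$ take two binary decisions $a_\alpha^+$ and $a_\alpha^-$, called probes. Their probabilities $\sigma_\alpha^\pm$ are the inputs of a system that imposes
$$s_\alpha=\mathrm{pr}_{[-1,1]}(s_\alpha+\sigma_\alpha^+-\sigma_\alpha^-),\qquad(\vec c,z)=f(\hat c,\vec c,\hat\lambda,z),$$
where $(\hat c,\hat\lambda)=\ell(s)$. The system also contains the draws used below. It exists by propositions 1 and 3, and we give it the players and payoffs of proposition 2.

*Runs.* Chance selects one of the $J$ probes uniformly. If the selected probe $a_\alpha^\pm$ played $1$, then experiment $\alpha$ is performed and that probe is paid an unbiased estimate of $\pm E_\alpha-\sigma_\alpha^\pm$. The estimate uses the result of the experiment for $r_\alpha$, and independent draws for the coefficients and the constant term. A probe is paid $0$ in all other cases.

If the selected probe played $0$, the run is *normal*. The outer interface is served by a draw from $\Lambda_N$ with mean $g(\hat c,\vec c,\hat\lambda,z)$. Each $G_i$ receives an input drawn from the prior of $c_i$, and is answered using an independent draw whose mean is the continuation of $c_i$. That continuation is a bounded continuous semialgebraic function of $c_i$, because $\tau B_i$ is a compact set of contexts of full support.

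*Equilibria.* Consider an equilibrium in the outer context $c$, in which $G_i$ plays $\lambda_i$. By propositions 2 and 4 the registers solve the system. Only the selected probe affects the run, so the gain of $a_\alpha^\pm$ is
$$(\pm E_\alpha-\sigma_\alpha^\pm)/J,$$
whatever the other probes do.

If $E_\alpha>0$, then $\sigma_\alpha^+>0$ and $\sigma_\alpha^-=0$. This forces $s_\alpha=1$, and hence $E_\alpha\le0$, a contradiction. The case $E_\alpha<0$ is symmetric. So every error vanishes, and the gains $-\sigma_\alpha^\pm/J$ then force $\sigma_\alpha^\pm=0$.

It follows that $(\hat c,\hat\lambda)=(c,\vec\lambda)$ and that the run is normal with probability one. The local context of $G_i$ is therefore $c_i$, and the composite lens is $g(c,\vec c,\vec\lambda,z)$. This is (3).

Conversely, take a solution of (3). Let $G_i$ play $\lambda_i$, let every probe play $0$, and choose the $s_\alpha$ so that the errors vanish. These values extend to a solution of the system, which proposition 2 supports by best responses. Every probe has gain $0$, and $G_i$ is in the context $c_i$. So we have an equilibrium with composite lens $\mu$. The diagram equals $H$. ∎

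### Proof (proposition 7)

Write the spectrum as $\Sigma^{1-m}A$, where $A$ is a finite pointed simplicial complex with more than one point. For large $m$, its map to the sphere is represented by a pointed semialgebraic map $\psi:A\to\partial B$, where $B=[-1,1]^m$. Put
$$\Omega=A\times[0,1],\qquad\Omega_0=(A\times\{0,1\})\cup(\{*\}\times[0,1]),$$
and define $\kappa:\Omega\to B$ by
$$\kappa(a,t)=\frac{t\psi(a)+(1-t)\psi(*)}{1+\mathrm{dist}((a,t),\Omega_0)}.$$
Then $\kappa^{-1}(\partial B)=\Omega_0$ and $\Omega/\Omega_0=\Sigma A$.

Deform the denominator to $1$. This shows that the induced map $\Sigma A\to B/\partial B$ is homotopic to $\Sigma\psi$ followed by the map $\Sigma\partial B\to B/\partial B$ given by $(x,t)\mapsto tx+(1-t)\psi(*)$. The latter is a homeomorphism over the interior of $B$, so it has degree $\pm1$.

Embed $\Omega$ semialgebraically in $\Delta Y$, for a set $Y$ containing distinct elements $y_1,\dots,y_m$. Let $G:I\to(Y,\mathbb R)$ consist of the pairs $(w,q)$ with $q\in\Omega$ and
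$$\kappa(q)=(\iota(w(y_1)),\dots,\iota(w(y_m))).$$
This game is tame and inhabited, and its graph is $(\Omega\setminus\Omega_0)\times\mathbb R^{|Y|-m}$. Hence $\mathbb T(G)=\Sigma^{-m}\Sigma A$, with the required map to $\mathbb S$ up to sign. ∎

### Proof (theorem 4)

The equilibria of a finite mechanism are defined by polynomial inequalities, which gives (1) ⇒ (2).

**(2) ⇒ (3).** Mixed strategies form weakly compact spaces and the equilibrium conditions are closed, so $F$ is compact. Under condition (2) of definition 11, the gain from any deviation is no greater at $\theta$ than at $\theta'$. So $F$ is monotonic.

Let $U$ be an open neighbourhood of $F$, and restrict the message spaces to finite $1/k$-nets. For large $k$, the restricted mechanism implements a subset of $U$. Otherwise a subsequence of its equilibria would converge, by uniform continuity of $o$, to an equilibrium of the original mechanism with outcome outside $U$.

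The equilibria of a finite mechanism are the fixed points of a map that depends continuously on $\theta$, as in the proof of theorem 2. This is a reduction from the one-point correspondence to $U$. Theorem 1 now gives a stable state.

**(3) ⇒ (1).** By theorem 1 there are continuous semialgebraic maps $f:\Theta\times Z\to Z$ and $g:\Theta\times Z\to\Delta Y\times\mathbb R^n$ such that
$$F=\{(\theta,g(\theta,z)):f(\theta,z)=z\}.$$
As in [6, 16], the players will report a state and be allowed to challenge the report. Here the report is encoded in their mixed strategies.

Give player $i$ a challenge bit $a_{iy}$ for each $y\in Y$, and let $\alpha_{iy}$ be its probability. Take a system with inputs $\alpha_{iy}$, copied once into registers $v_{iy}$, that imposes
$$z=f(\theta',z),\qquad(q,t)=g(\theta',z),\qquad\theta'=\mathrm{pr}_\Theta(\theta'+e),$$
$$e_i=\sum_y\alpha_{iy}(\delta_y-q),\qquad\rho_{iy}=\theta'_i(y)-\theta'_i(q)+\alpha_{iy}.$$
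Here $\delta_y$ is the lottery concentrated at $y$, and $\rho_{iy}$ will be the price of a challenge.

For each register $v$ other than the $v_{iy}$, add two more, $v_\pm=\mathrm{clip}(\pm Q_v/K)$, where $K$ bounds all the $|Q_v|$. These are used only to cancel transfers.

*Messages.* Besides the challenge bits, player 1 sends every bit $v^1$ of proposition 2 and an alternative $y^1$. Player 2 sends every bit $v^2$ and an alternative $y^2$. Player 3 sends the bits $j_v$ and $j'_v$, except that $j_v$ belongs to player 2 when $v=v_{3y}$. Player 3 also sends bits $j^1_y$ and $j^2_y$ for each $y$.

Put $1^*=2$, and $i^*=1$ for $i\neq1$. To *read* a register from player 1 or 2 is to take that player's bit, rescaled to the range of the register.

*Outcome.* Draw $(i,y)$ uniformly. If $a_{iy}=1$, choose $y$ and charge player $i$ the price $\rho_{iy}$, read from $i^*$. Otherwise choose $y^{i^*}$. In either case make the following transfers.

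- The owner of each bit $v^1,v^2,j_v,j'_v$ receives its payoff from proposition 2.
- Player 1 pays $v^2(1-2j_v)$ for each register $v$, with $a_{3y}$ in place of $v^2$ when $v=v_{3y}$. Player 2 pays $v^1(1-2j'_v)$.
- Player 3 pays $(K+1)v_-+v_+$, read from player 1, for each $v$ for which $v_\pm$ were added.
- For $l=1,2$ and each $y$, player 3 receives $j^l_y(1_{y^l=y}-q_y)$, with $q_y$ read from $l^*$. Player $l$ pays $L$ times this amount, where $L>2\max_{\theta,i,y}|\theta_i(y)|$.
- Player $i$ receives $t_i$, read from $i^*$.

Each term in each payoff involves at most one component of any one player's message. Hence only the marginals of the components matter, and a profile is an equilibrium exactly when every component is chosen optimally.

The second, third and fifth items do not depend on the message of the player who pays or receives them. So the bits of the system have exactly the incentives of proposition 2, and in any equilibrium they solve the system.

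*Every equilibrium outcome lies in $F$.* Let the true state be $\theta$. Suppose the law of $y^l$ differs from $q$. Then some $y$ is played too often and some $y'$ too rarely, so $j^l_y=1$ and $j^l_{y'}=0$ surely. Moving probability from $y$ to $y'$ saves player $l$ the amount $L$ per unit, which exceeds any loss of valuation. So both $y^1$ and $y^2$ have law $q$.

Put $d=\theta-\theta'$. The gain of $a_{iy}$ is now a positive multiple of
$$d_i(y)-d_i(q)-\alpha_{iy}.$$
It is nonnegative whenever $\alpha_{iy}>0$. Therefore
$$\sum_{i,y}\alpha_{iy}^2\le\sum_{i,y}\alpha_{iy}\big(d_i(y)-d_i(q)\big)=\langle e,\theta-\theta'\rangle\le0,$$
where the last step applies equation (1) to the equation for $\theta'$. So nobody challenges, and the lottery chosen is $q$. The gains of the challenges are then nonpositive, which is inequality (2). Since $(\theta',q,t)\in F$, monotonicity gives $(\theta,q,t)\in F$.

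It remains to check that the expected transfers equal $t$. The second item cancels the payoffs of $v^1$ and $v^2$ in expectation. The fourth item and the payoff of $j'_v$ have mean zero. The payoff of $j_v$ has mean $\max(0,-Q_v)$. This vanishes for $v=v_{iy}$, and over a triple $v,v_+,v_-$ it sums to $Kv_-+v_-+v_+$, which the third item cancels. Only the fifth item is left.

*Every point of $F$ occurs.* Given $(\theta,q,t)\in F$, take $\alpha=0$, $\theta'=\theta$ and a suitable $z$, and support the resulting solution of the system by proposition 2. Let $y^1$ and $y^2$ have law $q$. Every challenge then has gain zero, as does every $j_y^l$.

Let $c_l$ be the probability that $y^l$ is used, and let $j_y^l$ equal $1$ with probability $\frac12+c_l\theta_l(y)/L$. This makes player $l$ indifferent between all values of $y^l$. We have an equilibrium with outcome $(q,t)$. ∎
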